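# The Curvature Exponent of RLHF Reward Learning under Sobolev Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the Bradley–Terry curvature $\kappa=\sigma'(2B)\asymp e^{-2B}$ enters the sample complexity of offline preference learning with Sobolev rewards. Contexts are uniform on $[0,1]^d$, and action pairs follow a known, symmetric, context-independent design. Rewards are antisymmetric on compared pairs, bounded by $B\ge1$, and lie in the unit ball of the $W^{s,q}$ seminorm, with integer $s\ge1$ and $1\le q<\infty$. Put $\gamma=d/(sq)$.

In the worst case over designs with concentrability $C\ge4$, the number of comparisons needed for small policy regret $\varepsilon$ is of order

$$\frac{C\log C}{\kappa\,\varepsilon^{2+d/s}}\;+\;\mathbf 1\{\gamma\ge1\}\,\frac{C}{(\kappa\varepsilon)^{\gamma}} .$$

The first term is sharp up to constants depending on $(d,s,q)$, and the second up to a polynomial in $B$. At fixed $C$ and $\varepsilon$, the exponent of $1/\kappa$ is therefore exactly $\max\{1,d/(sq)\}$. It departs from the Fisher-information value $1$ at the Sobolev embedding threshold and grows linearly with the dimension. For $q\ge2$ we prove the analogous result for $L^2$ reward estimation with two actions. Both sides of a recently proposed metric-entropy formula fail on these convex classes, and no fixed power of $1/\kappa$ repairs its upper bound.

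## 1 Introduction

Reward models in reinforcement learning from human feedback (RLHF) are usually fitted to pairwise comparisons under the model of Bradley & Terry (1952). If rewards range over $[-B,B]$, a comparison can carry Fisher information as small as $\kappa\asymp e^{-2B}$. *Is a factor $1/\kappa$ in the sample size the whole price of such one-sided comparisons?*

Anonymous (n.d., Theorem 6) asserts that it is. For reward classes $\mathcal R$ that saturate the range, under antisymmetry, pair symmetry and concentrability $C$, that paper states

$$\frac{C^2\,\mathcal H(\mathcal R,\varepsilon/C)}{\kappa\,\varepsilon^2}\;\lesssim\;N^\star\;\lesssim\;\frac{C^2\,\mathcal H(\mathcal R,\varepsilon/2C)}{\kappa\,\varepsilon^2},\tag{1}$$

where $\mathcal H$ is the $L^2$ metric entropy. It derives the rate $\kappa^{-1}(C/\varepsilon)^{2+d/s}$ for $W^{s,2}$ with $s>d/2$. Its worked Sobolev example has $C=2$ and $B\le1/\sqrt2$, and so tests neither the coverage factor nor the curvature factor. We let both vary.

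**Contributions.** In the model of Section 2 we prove the following.

1. **Policy learning** (Theorem 5). We find the worst-case sample complexity up to constants when $sq>d$, and up to a polynomial in $B$ on one term when $sq\le d$. For $sq>d$, the factor $C^{2+d/s}$ improves to $C\log C$ and no further.

2. **A lower bound beyond Fisher information** (Lemma 13). When $sq<d$, narrow spikes covering a fraction of order $B^2\kappa$ of a region can conceal a constant shift of the reward on almost all of that region. This forces the factor $\kappa^{-d/(sq)}$, up to a polynomial in $B$, on every learner.

3. **Reward estimation** (Theorem 6). For $q\ge2$ the same exponent governs $L^2$ estimation with two actions, which is ordinary nonparametric logistic regression.

4. **Limits of entropy formulas** (Corollaries 14 and 15). Both inequalities in (1) are false in general. Two convex classes with entropies of the same order can have sample complexities that differ by a factor exponential in $B$.

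**Scope.** The model is realisable, with one label per sampled context. The policy bounds are worst-case over designs, and a design that compares good actions directly may be easier. We make no claim of computational efficiency.

## 2 Problem Setup

**Preference data.** The context $x$ is uniform on $[0,1]^d$ and the action set $\mathcal A$ is finite. Given a pair $(a_0,a_1)$, the label is
$$y\sim\mathrm{Ber}\big(\sigma(r^\star(x,a_1)-r^\star(x,a_0))\big),\qquad\sigma(t)=1/(1+e^{-t}).$$
The learner sees $N$ independent copies of $(x,a_0,a_1,y)$.

**Regularity.** Fix integers $d,s\ge1$ and a real $q\in[1,\infty)$. Write
$$|f|_{s,q}^q=\sum_{|\alpha|=s}\|\partial^\alpha f\|_q^q,\qquad \gamma=\frac d{sq},\qquad b=2B,\qquad\kappa=\sigma'(b).$$

**Assumption 1** (Design). The pair is independent of $x$ and has a known symmetric law $\mu$, with marginal $\tilde\mu$.

**Assumption 2** (Reward class). The truth $r^\star$ belongs to the class $\mathcal R$ of all $r$ with $r(\cdot,a)\in W^{s,q}$ such that
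$$\|r\|_\infty\le B,\qquad\sum_a|r(\cdot,a)|_{s,q}^q\le1,\qquad r(\cdot,a_0)=-r(\cdot,a_1)\ \text{ on }\operatorname{supp}\mu .$$

**Assumption 3** (Coverage). Some optimal policy uses only actions in $\mathcal A_C=\{a:\tilde\mu(a)\ge1/C\}$.

The antisymmetry and the sum over actions follow Anonymous (n.d.). We bound the seminorm instead of the full norm so that constant rewards of size $B$ are allowed for every $B$. With $f_a=2r^\star(\cdot,a)$, a sample with $a_1=a$ has label $\mathrm{Ber}(\sigma(f_a(x)))$, and $|f_a|\le b$.

**Policy regret.** Let $\mathrm{Reg}(\hat\pi)=\int[\max_ar^\star(x,a)-r^\star(x,\hat\pi(x))]\,dx$. Define $N^\star(B,C,\varepsilon)$ as the least $N$ such that, for every $(\mathcal A,\mu)$, some learner has $\mathbb P[\mathrm{Reg}(\hat\pi)>\varepsilon]\le1/4$ whenever Assumptions 1–3 hold.

**Notation.** The constants $A,c,k$, their subscripted versions, and the constants implicit in $\lesssim$ and $\asymp$ depend only on $(d,s,q)$. The volume of a set $E$ is $|E|$.

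### 2.1 On the Hard Design

The *matching design* $\mu_K$ has actions $\pm1,\dots,\pm K$ and is uniform on the pairs $(-a,a)$. Every policy is covered with $C=2K$. The class $\mathcal R$ is convex, closed under negation, and contains the saturating reward $B\operatorname{sgn}(a)$. Thus all the assumptions behind (1) hold. Any $f_1,\dots,f_K$ with $|f_j|\le b$ and $\sum_j|f_j|_{s,q}^q\le1$ define a member of $\mathcal R$.

For the two-action design $\mu_1$, let $N^{\rm est}(B,\varepsilon)$ be the least $N$ at which $r^\star(\cdot,1)$ can be estimated to $L^2$ error $\varepsilon$ with probability at least $3/4$, for every $r^\star\in\mathcal R$.

**Remark 4** (Comparisons with a baseline). Our hard instances have $f_j\in[0,b]$. The same data arise when $K$ candidates with rewards $f_j-B$ are each compared with one baseline of reward $-B$. The lower bounds therefore also hold for this connected design, without antisymmetry.

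## 3 Main Results

### 3.1 Matching Sample Complexity

**Theorem 5** (Policy learning). *There are $\varepsilon_0,k>0$ such that the following holds under Assumptions 1–3, for all $B\ge1$, $C\ge4$ and $0<\varepsilon\le\varepsilon_0$. Put*
$$N_1=\frac{C\log C}{\kappa\,\varepsilon^{2+d/s}},\qquad N_2=\frac C{(\kappa\varepsilon)^\gamma}.$$

*(a) If $sq>d$, then $N^\star\asymp N_1$.*

*(b) If $sq\le d$, then $N_1+B^{-k}N_2\lesssim N^\star\lesssim N_1+B^kN_2$.*

*The lower bounds hold on the design $\mu_{\lfloor C/2\rfloor}$.*

**Theorem 6** (Reward estimation). *Let $q\ge2$, $B\ge1$ and $0<\varepsilon\le\varepsilon_0$. Then (a) and (b) hold for $N^{\rm est}$, with*
$$N_1=\kappa^{-1}\varepsilon^{-2-d/s},\qquad N_2=(\kappa\varepsilon^2)^{-\gamma}.$$

**Remark 7** (When the second term dominates). Take $q=2$, $s<d/2$ and fixed $C$ in Theorem 5. Then $N_2\gtrsim N_1$ exactly when $\varepsilon\gtrsim\kappa^{(d-2s)/(d+4s)}$. The Fisher-information rate takes over only at accuracies exponentially small in $B$.

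### 3.2 The Moment-Matching Lemma

The new lower bound rests on the fact that a small shift of a point mass can be hidden by a small contamination.

**Lemma 8.** *For every integer $L\ge1$ and $u\in(0,1/4]$ there are probability measures $\nu_0,\nu_1$ on $[0,1/4]$ with the same first $L$ moments and*
$$\nu_0(\{0\})\ge1-4L^2u,\qquad\nu_1(\{u\})\ge1-4L^2u.$$

*Proof.* Markov's polynomial inequality gives $\|P'\|_\infty\le8L^2\|P\|_\infty$ on $[0,1/4]$ when $\deg P\le L$ (DeVore & Lorentz, 1993, Chapter 4). So the functional $P\mapsto P(u)-P(0)$ has norm at most $8L^2u$. By the Hahn–Banach and Riesz theorems it is represented by a signed measure $\omega^+-\omega^-$ of total variation at most $8L^2u$. It annihilates constants, so $\omega^+$ and $\omega^-$ have the same mass $t\le4L^2u$. Take $\nu_0=(\delta_0+\omega^+)/(1+t)$ and $\nu_1=(\delta_u+\omega^-)/(1+t)$. □

## 4 Upper Bound

We divide the contexts into cubes and treat each cube and each covered action separately. After rescaling, the task is to estimate one function $f:[0,1]^d\to[-b,b]$ from $2m$ samples, where $m\ge2$ and $\rho=|f|_{s,q}$ is unknown. Put $\Lambda=b+\log m$.

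Let $\mathcal P$ be the polynomials of degree less than $s$, and let $\Pi$ be the $L^2$ projection onto $\mathcal P$. Fix $A_0\ge1$ with $\|\Pi g\|_\infty\le A_0\|g\|_1$ for all $g$.

**Locating the spikes.** Suppose $\gamma\ge1$. The first $m$ samples are used to learn $f$ to constant accuracy outside a very small set.

**Lemma 9** (Approximation in measure). *There is a finite family $\mathcal G$ of functions into $[-b,b]$, with weights satisfying $\sum_ge^{-\lambda(g)}\le1$, such that for every $f$ as above*
$$\Gamma(f):=\min_{g\in\mathcal G}\big[\lambda(g)+m\,|\{|f-g|>1\}|\big]\lesssim\Lambda^{q+2}\big(1+\rho^qm^{1-1/\gamma}\big).$$

**Lemma 10** (Pilot). *There is an estimator $\tilde f\in\mathcal G$, based on $m$ samples, with the following property. Put*
$$w=\kappa^{-1}|\sigma(f)-\sigma(\tilde f)|\,\mathbf 1\{|f-\tilde f|>5\}.$$
*For every $u>0$, with probability at least $1-3e^{-u}$, we have $\|w\|_1\lesssim(\Gamma(f)+u)/(m\kappa)$.*

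**Estimator.** Define a mask and a convex loss by
$$M=\{|\tilde f-\Pi\tilde f|\le6+6A_0\},\qquad\ell(t,1)=e^{-t}-t,\qquad\ell(t,0)=e^t+t.$$
Unlike the log-likelihood, this loss has expected curvature $1$ at the true logit, however large that logit is. On the remaining $m$ samples, let $\hat P$ minimise
$$F(P)=\frac1m\sum_i\mathbf 1_M(x_i)\,\ell(P(x_i),y_i)$$
over $\mathcal P$, with $\hat P=0$ if there is no unique minimiser. The estimate $\hat f$ is $\hat P$ clipped pointwise to $[\Pi\tilde f-6A_0,\Pi\tilde f+6A_0]$.

If $\gamma<1$ we omit the pilot and set $M=[0,1]^d$, $\hat f=\hat P$ and $w=0$.

**Lemma 11** (Masked fit). *Let $\beta=\|f-\Pi f\|_1+\|w\|_1$. If $\gamma<1$, assume $\|f-\Pi f\|_\infty\le c$. For $1\le u\le cm\kappa$, with probability at least $1-Ae^{-u}$ given the first $m$ samples,*
$$\|\hat f-\Pi f\|_\infty\lesssim\beta+\sqrt{u/(m\kappa)}.$$

**From cubes to policy regret.** The policy maximises $\hat f_a(x)$ over $a\in\mathcal A_C$. Cubes of side $h\asymp\varepsilon^{1/s}$ with $m\asymp\log C/(\kappa\varepsilon^2)$ account for $N_1$. Up to powers of $\Lambda$, undetected spikes add an average bias of $\kappa^{-1}(N/C)^{-1/\gamma}$, which accounts for $N_2$. Appendices A.1–A.4 give the proofs.

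## 5 Lower Bound

The first term comes from a standard Fano argument near the boundary of the range. The alternatives are chosen to have different optimal policies.

**Lemma 12** (Fisher term). *For every $\gamma$, the lower bounds $N^\star\gtrsim N_1$ and $N^{\rm est}\gtrsim N_1$ of Theorems 5 and 6 hold.*

The second term needs two mixtures.

**Lemma 13** (Hidden spikes). *Let $\gamma>1$. There are constants $B_0,v_0>0$ such that, for $B\ge B_0$ and $\kappa^\gamma\le v\le v_0$, there exist a cube $Q_0$ of volume $v$ and two priors on smooth functions $f:[0,1]^d\to[0,b]$ with these properties.*

1. *Under prior 0, with probability at least $0.9$, we have $|f|_{s,q}\le1$ and $f=b$ on at least $90\%$ of $Q_0$.*
2. *Under prior 1, with probability at least $0.9$, we have $|f|_{s,q}\le1$ and $f\le b-0.4$ on at least $90\%$ of $Q_0$.*
3. *On the design $\mu_K$, $K\ge1$, set $f_1=f$ and $f_j\equiv b-0.2$ for $j\ge2$. The two laws of the data are within total variation $0.1$ whenever $N\le cKB^{1-2d-2\gamma}(\kappa v)^{-\gamma}$.*

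*Proof sketch.* Expand the probability of the rare label in a smooth partition of unity of mesh $h$, with independent coefficients drawn from Lemma 8. Nearly all coefficients are equal, so their bumps add up to a slowly varying function. The others create spikes of total volume about $\kappa v$, which cost about $\kappa v\,h^{-sq}$ of the Sobolev budget. We can therefore take $h^{-d}\approx(\kappa v)^{-\gamma}$. The mixtures agree exactly until some bump receives more than $L\asymp B$ samples. Appendix A.6 gives the full proof. □

**Proof of the lower bounds in Theorems 5 and 6.** Take $K=\lfloor C/2\rfloor$ and $v=30\varepsilon$ for policies. Take $K=1$ and $v=300\varepsilon^2$ for estimation. In both cases $N_2/N_1\le\kappa^{1-\gamma}\varepsilon^2$, using $q\ge2$ in the second. So Lemma 12 suffices if $\gamma\le1$, if $B<B_0$, or if $v<\kappa^\gamma$. Otherwise Lemma 13 applies.

Given a policy, guess prior 0 exactly when it plays action $1$ on more than half of $Q_0$. On the events in items 1 and 2, a wrong guess means losing reward at least $0.1$ on volume at least $0.4v$. The regret is then at least $0.04v>\varepsilon$.

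Given an estimate $\hat r$, guess prior 0 exactly when $2\hat r>b-0.2$ on more than half of $Q_0$. On the same events, a wrong guess gives squared error at least $0.004v>\varepsilon^2$.

A successful learner thus yields a test whose two error probabilities sum to at most $2(0.1+0.25)=0.7$. In the range of item 3 they must sum to at least $0.9$. Hence the sample complexity is $\gtrsim B^{1-2d-2\gamma}N_2$. □

## 6 Corollaries

On the design $\mu_2$, if $s/d>1/q-1/2$, then for all $\delta$ below a constant
$$\mathcal H(\mathcal R,\delta)\asymp\delta^{-d/s}+\log B.\tag{2}$$
For the upper bound, write $f=\Pi f+(f-\Pi f)$. The first part lies in a finite-dimensional ball of radius $O(B)$. By (4) below, the second lies in a ball of $W^{s,q}$ of constant radius, whose $L^2$ entropy is $O(\delta^{-d/s})$ (Birman & Solomjak, 1967). For the lower bound, the class contains the constant rewards and the usual packing by disjoint smooth bumps.

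**Corollary 14** (Curvature exponent). *For fixed $C\ge4$ and $\varepsilon\le\varepsilon_0$,*
$$\lim_{B\to\infty}\frac{\log N^\star}{\log(1/\kappa)}=\max\Big\{1,\frac d{sq}\Big\}.$$
*The same limit holds on the single design $\mu_2$. On that design, for $s<d/2$, the classes with $q=2$ and with $q>d/s$ both satisfy (2), but their exponents are $d/(2s)$ and $1$.*

This follows directly from Theorem 5, since $\log(1/\kappa)=2B+O(1)$.

**Corollary 15** (Failure of the entropy formula). *Both inequalities in (1) fail on convex classes satisfying its assumptions. The upper bound remains false if $\kappa^{-1}$ is replaced by any fixed power of $\kappa^{-1}$. As stated, it fails even for a class with a finite Dudley entropy integral.*

*Proof.* Fix $B$ and $\varepsilon$, and let $C=2K\to\infty$ on $\mu_K$. The constant rewards give $\mathcal H(\mathcal R,\varepsilon/C)\to\infty$. So (1) demands at least order $C^2$ samples, whereas $O(C\log C)$ suffice.

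Next fix $\varepsilon$ and let $B\to\infty$ on $\mu_2$. By (2), the right side of (1) is $O(\kappa^{-1}\log B)$. For $(s,q)=(1,2)$ and $d>2$ the true exponent is $d/2$, which is arbitrarily large. For $(d,s,q)=(3,2,6/5)$ the entropy exponent is $3/2<2$, while the true curvature exponent is $5/4$. □

The proof of the lower bound in (1) infers small reward error from small regret, which reverses inequality (9) of that paper. Its upper bound rests on an estimation guarantee, its Lemma 10, that our Theorem 6 rules out for $q=2$ and $s<d/2$. Its two Bregman inequalities are correct, and the exponent $2+d/s$ of $1/\varepsilon$ is correct in our model for fixed $B$ and $C$.

## 7 Related Work

**RLHF theory.** The closest work is Anonymous (n.d.), from which we take the model and the idea of testing near a saturating reward. Zhu et al. (2023) treat linear rewards. Zhan et al. (2023) obtain a factor $\kappa^{-2}$ for general classes, multiplied by a uniform bracketing entropy at scale $1/N$. Luo et al. (2025) give upper bounds for neural reward models under Hölder smoothness. Online methods can avoid the exponential dependence on the range (Chen et al., 2025). We know of no earlier lower bound for Sobolev rewards with a curvature exponent above $1$.

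**Rare events.** In parametric logistic regression, the effective sample size is the number of rare labels (Wang, 2020). Ray & Schmidt-Hieber (2016) obtain local rates for small Hölder-smooth probabilities. Here both smoothness and loss are measured on the logit scale. For $sq<d$, even exponentially many rare labels can be insufficient.

**Statistical tools.** Moment-matching priors and their duality with polynomial approximation are classical; see Lepski et al. (1999), Wu & Yang (2016) and Han et al. (2020). Shen et al. (2020) combine moment matching with sparse local occupancy under random design. Aiyer & Shao (2026) match moments of Bradley–Terry probabilities across heterogeneous users. Our construction places the mixture inside a single realisable Sobolev reward.

The pilot is a penalised test-based estimator in the tradition of Yatracos (1985) and Baraud et al. (2017). Lemma 9 adapts piecewise-polynomial approximation in the style of Birman & Solomjak (1967). The loss $\ell$ is a proper loss of the kind studied by Buja et al. (2005).

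## 8 Discussion and Open Problems

**Polynomial factors.** We have not determined the power of $B$ multiplying $N_2$. At $sq=d$, we do not know whether $N_1$ alone suffices.

**Other designs.** Our upper bound uses the independence of pairs and contexts. Context-dependent coverage may change the dependence on $C$.

**Computation.** The pilot searches an exponentially large family. It would be useful to attain the same rate in polynomial time.

## Broader Impact Statement

These are worst-case results for a stylised model. They suggest caution when a preference dataset dominated by one-sided comparisons is sized using Fisher information alone.

## References

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Sample complexity of RLHF reward learning under general reward classes. Manuscript under review, n.d.

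Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2, 1967.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 39, 1952.

S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 3rd edition, 2008.

A. Buja, W. Stuetzle, and Y. Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, 2005.

M. Chen, Y. Chen, W. Sun, and X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

Y. Han, J. Jiao, T. Weissman, and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, 48, 2020.

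O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Y. Luo, Y. Ge, R. Han, and G. Shen. Learning guarantee of reward modeling using deep neural networks. arXiv:2505.06601, 2025.

K. Ray and J. Schmidt-Hieber. Minimax theory for a class of non-linear statistical inverse problems. *Inverse Problems*, 32, 2016.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

H. Wang. Logistic regression for massive data with rare events. arXiv:2006.00683, 2020.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

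W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

B. Zhu, M. I. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

## A Full Proofs

Since $|(\log\sigma')'|\le1$,
$$e^{-|z|}\sigma'(t)\le\sigma'(t+z)\le e^{|z|}\sigma'(t).\tag{3}$$
We also use the Bramble–Hilbert lemma and the Sobolev embedding on the unit cube (Brenner & Scott, 2008, Chapter 4):
$$\|f-\Pi f\|_{W^{s,q}}\lesssim|f|_{s,q},\qquad\text{and, if }\gamma<1,\quad\|f-\Pi f\|_\infty\lesssim|f|_{s,q}.\tag{4}$$
For a cube $Q$ of side $h$, let $\Pi_Q$ be the polynomial projection on $Q$. Let $\rho_Q(f)$ be the seminorm of $f|_Q$ after rescaling $Q$ to the unit cube. Over a grid of mesh $h$,
$$h^d\sum_Q\rho_Q(f)^q=h^{sq}|f|_{s,q}^q.\tag{5}$$

### A.1 Proof of Lemma 9

Let $J$ be the least integer with $2^{Jd}\ge m$, and put $\tau=1/(2J+2)$. For each dyadic cube of level at most $J$, take a minimal sup-norm $\tau$-net of the polynomials of degree less than $s$ bounded by $2A_0b$ on that cube. Extend them by zero. Together they form a dictionary of size $n_*\le e^{A\Lambda}$.

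Let $\mathcal G$ consist of the sums of distinct dictionary elements, clipped to $[-b,b]$. If $g$ needs $t\ge0$ elements, put $\lambda(g)=(t+1)\log(2n_*)$. Then $\sum_ge^{-\lambda(g)}\le\sum_tn_*^t(2n_*)^{-t-1}\le1$.

Let $f^{(j)}$ be the piecewise projection of $f$ at level $j$, with $f^{(-1)}=0$. For $Q$ at level $j$, put $D_Q=(f^{(j)}-f^{(j-1)})\mathbf 1_Q$, so that $\|D_Q\|_\infty\le2A_0b$. If $Q$ has parent $Q'$, then $D_Q=\Pi_Q(f-\Pi_{Q'}f)$ on $Q$, and (4) gives $\|D_Q\|_\infty\lesssim\rho_{Q'}(f)$. By (5) and $\gamma\ge1$,
$$\sum_{Q\text{ at level }j}\|D_Q\|_\infty^q\lesssim2^{j(d-sq)}\rho^q\lesssim m^{1-1/\gamma}\rho^q\qquad(1\le j\le J).$$
Hence at most $1+AJ\tau^{-q}\rho^qm^{1-1/\gamma}$ of the $D_Q$ have norm above $\tau$. Replace these by their nearest net elements and discard the rest. The resulting sum is within $(J+1)\tau=1/2$ of $f^{(J)}$.

Let $g$ be the clipped sum. Clipping cannot increase the distance to $f$, so (4) and (5) give
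$$|\{|f-g|>1\}|\le2^q\|f-f^{(J)}\|_q^q\lesssim2^{-Jsq}\rho^q\le m^{-1/\gamma}\rho^q.$$
Since $J\lesssim\Lambda$, the lemma follows. □

### A.2 Proof of Lemma 10

**An exponential inequality.** Let $y\sim\mathrm{Ber}(\sigma(z))$ and $|z-t|\ge1$. By (3), $|\sigma(z)-\sigma(t)|\ge\sigma'(z)/2$. Therefore
$$\mathbb E(y-\sigma(t))^2=\sigma'(z)+(\sigma(z)-\sigma(t))^2\le3|\sigma(z)-\sigma(t)|.$$
Choose the sign of $Z=\pm(y-\sigma(t))$ so that $\mathbb EZ\le0$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb Ee^{Z/6}\le1-|\sigma(z)-\sigma(t)|/12.\tag{6}$$

**The estimator.** With all functions evaluated at $x_i$, define
$$S(g,g')=\frac16\sum_{i=1}^m\Big[\mathbf 1\{g'>g+4\}\big(y_i-\sigma(g+2)\big)+\mathbf 1\{g'<g-4\}\big(\sigma(g-2)-y_i\big)\Big].$$
Put $T(g)=\max_{g'\in\mathcal G}[S(g,g')-\lambda(g')]$, and let $\tilde f$ minimise $T+\lambda$ over $\mathcal G$.

**Three events.** Let $g_0$ attain $\Gamma(f)$, let $\Omega=\{|f-g_0|>1\}$, and let $n_0$ count the samples in $\Omega$. Write $S^\circ$ for $S$ with those samples omitted, so that $|S-S^\circ|\le n_0/6$. Each of the following statements fails with probability at most $e^{-u}$.

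(i) $n_0\le2m|\Omega|+u$. This follows from $\mathbb Ee^{n_0}\le e^{2m|\Omega|}$.

(ii) $T(g_0)\le u+n_0/6$. Off $\Omega$ we have $|f-g_0|\le1$, so (6) gives $\mathbb Ee^{S^\circ(g_0,g')}\le1$ for each $g'$. Apply Markov's inequality and a union bound with weights $e^{-\lambda(g')}$.

(iii) For all $g\in\mathcal G$, $mD(g)/144\le S^\circ(g,g_0)+\lambda(g)+u$, where
$$D(g)=\int_{\{|g-g_0|>4\}\setminus\Omega}|\sigma(f)-\sigma(g)|.$$
To see this, note that $f>g+3$ on $\{g_0>g+4\}\setminus\Omega$. There, (3) gives
$$\sigma(f)-\sigma(g)\le(1+e+e^2)\big(\sigma(f)-\sigma(g+2)\big)\le12\big(\sigma(f)-\sigma(g+2)\big).$$
The case $g_0<g-4$ is symmetric. Thus (6) yields $\mathbb Ee^{-S^\circ(g,g_0)}\le e^{-mD(g)/144}$, and the same union bound applies.

**Conclusion.** On these events,
$$\frac{mD(\tilde f)}{144}\le T(\tilde f)+\lambda(\tilde f)+\lambda(g_0)+\frac{n_0}6+u\le2\lambda(g_0)+\frac{n_0}3+2u\lesssim\Gamma(f)+u.$$
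Off $\Omega$, $|f-\tilde f|>5$ implies $|g_0-\tilde f|>4$. So $\kappa\|w\|_1\le D(\tilde f)+|\Omega|$, which proves the lemma. □

### A.3 Proof of Lemma 11

Write $P=\Pi f$, and let $\beta_0\le1/2$ be a small constant chosen below.

**The mask.** Suppose $\gamma\ge1$. Since $\sigma'\ge\kappa$ on $[-b,b]$, we have $w\ge|f-\tilde f|$ wherever $|f-\tilde f|>5$. Hence $\|\Pi\tilde f-P\|_\infty\le A_0(5+\beta)$. If $\beta>\beta_0$, clipping alone gives $\|\hat f-P\|_\infty\le A_0(11+\beta)\lesssim\beta$.

Now let $\beta\le\beta_0$. Then $P$ lies in the clipping interval, so it suffices to bound $\hat P-P$. The set $G=\{|f-P|\le1,\ w=0\}$ has volume at least $1/2$, because $|f-P|+w>1$ outside it. By the triangle inequality, $G\subset M$, and $|\tilde f-P|\le6+12A_0$ on $M$. It follows that on $M$,
$$\sigma'(P)\gtrsim\kappa,\qquad\frac{|\sigma(f)-\sigma(P)|}{\sigma'(P)}\lesssim|f-P|+w.\tag{7}$$
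The first bound is (3). Where $w=0$, we have $|f-P|\lesssim1$, and the second also follows from (3). Where $w>0$, inserting $\sigma(\tilde f)$ bounds the ratio by $A(w+1)$, and $w>5$.

If $\gamma<1$, the hypothesis gives $\beta\le\beta_0$ and (7) directly, with $G=M=[0,1]^d$.

**The gradient.** Let $\varphi$ be the vector of an orthonormal basis of $\mathcal P$. Direct calculation gives
$$\ell'(t,y)=\frac{\sigma(t)-y}{\sigma'(t)},\qquad\mathbb E[(y-\sigma(P))^2\mid x]\le\sigma'(P)+|\sigma(f)-\sigma(P)|.$$
By (7), each coordinate of $\mathbf 1_M\ell'(P,y)\varphi$ has mean $O(\beta)$, magnitude $O(1/\kappa)$ and second moment $O(1/\kappa)$. Bernstein's inequality gives, with probability at least $1-Ae^{-u}$,
$$|\nabla F(P)|\lesssim\beta+\sqrt{u/(m\kappa)}.\tag{8}$$

**The Hessian.** Let $H=m^{-1}\sum_i\mathbf 1_G(x_i)\,\ell''(P(x_i),y_i)\,\varphi(x_i)\varphi(x_i)^\top$. On $G$ we have $\ell''(P,y)\le e/\kappa$. Also, since $\sigma(f)e^{-f}+\sigma(-f)e^f=1$,
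$$\mathbb E[\ell''(P,y)\mid x]=\sigma(f)e^{-P}+\sigma(-f)e^P\in[e^{-1},e]\quad\text{on }G.$$
The map $U\mapsto\inf_{|E|\ge1/2}\|U\|_{L^2(E)}$ is continuous on $\mathcal P$. It is positive for $U\ne0$, because the zero set of $U$ is null. By compactness of the unit sphere, $\mathbb EH\succeq2c_1I$ for a constant $c_1>0$.

The entries of each summand have magnitude and second moment $O(1/\kappa)$. So for $u\le cm\kappa$, Bernstein's inequality gives $H\succeq c_1I$ with probability at least $1-Ae^{-u}$.

**Conclusion.** On these events $F$ is strictly convex. Since $\ell''(t+z,y)\ge e^{-|z|}\ell''(t,y)$, every $U\in\mathcal P$ with $\|U\|_2\le1/A_0$ satisfies
$$F(P+U)-F(P)\ge-|\nabla F(P)|\,\|U\|_2+\frac{c_1}{2e}\|U\|_2^2.$$
For small $\beta_0$ and $c$, (8) makes the right side positive when $\|U\|_2=1/A_0$. The unique minimiser therefore lies inside this ball, and $\|\hat P-P\|_\infty\le2eA_0|\nabla F(P)|/c_1$. □

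### A.4 Proof of the Upper Bounds in Theorems 5 and 6

Put $t=1$ for policy learning. Put $t=2$ and $C=2$ for estimation. In both cases $t\le q$. With $k_0=\gamma(q+3)$, choose
$$h=\big\lceil(A_1/\varepsilon)^{1/s}\big\rceil^{-1},\qquad Z=h^d(\kappa\varepsilon^t)^{-\gamma},$$
$$m=\Big\lceil A_2\Big(\frac{\log C}{\kappa\varepsilon^2}+\mathbf 1\{\gamma\ge1\}B^{k_0}\Big[\frac1{\kappa\varepsilon}+Z\Big]\Big)\Big\rceil,\qquad N=\lceil4Cmh^{-d}\rceil.$$
We take $A_1$ large, and then $A_2$ large.

**Sample size.** The three terms of $m$ contribute to $N$ the orders $N_1$, $B^{k_0}C\kappa^{-1}\varepsilon^{-1-d/s}$ and $B^{k_0}N_2$. The middle one is $O(N_1)$ if $\varepsilon\le B^{-k_0}$, and is $O(B^{k_0(2+d/s)}N_2)$ otherwise. So $N$ has the claimed order.

There are at most $Ch^{-d}$ pairs $(a,Q)$ of a covered action and a grid cube. The number of samples with $a_1=a$ and $x\in Q$ is binomial with mean at least $4m$. All pairs receive at least $2m$ samples except with probability $Ch^{-d}e^{-m/2}\le1/20$. At this cost in probability, we may analyse the procedure with $2m$ independent samples supplied for each pair.

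**Error on each cube.** Write $\rho_{a,Q}=\rho_Q(f_a)$. By (4) and Lemmas 9–11, for $1\le u\le u_*:=cm\kappa$, with probability at least $1-Ae^{-u}$,
$$\|\hat f_a-\Pi_Qf_a\|_{L^\infty(Q)}\le A\Big(\rho_{a,Q}+\sqrt{\frac u{m\kappa}}+\frac{\Lambda^{q+2}}{m\kappa}+\frac{\Lambda^{q+2}\rho_{a,Q}^q}{\kappa\,m^{1/\gamma}}\Big).\tag{9}$$
If $\gamma<1$, the last two terms are absent here and below. In that case the hypothesis of Lemma 11 follows from (4) and $\rho_{a,Q}\le2h^{s-d/q}$.

Let $u_{a,Q}$ be the least $u\ge1$ satisfying (9). All the $u_{a,Q}$ are at most $u_*$ except with probability $ACh^{-d}e^{-u_*}\le1/20$. The exponential tails give $\mathbb E\max_a\min(u_{a,Q},u_*)\lesssim\log C$. By Markov's inequality, outside a further event of probability $1/20$,
$$h^d\sum_Q\max_au_{a,Q}\lesssim\log C.$$

**Summing over cubes.** On the remaining event, write $\max_{a\in\mathcal A_C}|\hat f_a-f_a|\le E_1+E_2$. Here $E_2$ is the last term of (9), summed over $a$. The function $E_1$ is the maximum over $a$ of the other terms plus $|f_a-\Pi_Qf_a|$. Bound the maxima of the approximation terms by their $\ell^q$ norms over $a$. Then (4), (5) and $\sum_a|f_a|_{s,q}^q\le2^q$ give
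$$\|E_1\|_t\lesssim h^s+\sqrt{\frac{\log C}{m\kappa}}+\frac{\Lambda^{q+2}}{m\kappa},\qquad b\|E_2\|_1\lesssim\varepsilon^t\Lambda^{q+3}(Z/m)^{1/\gamma}.$$
Since $\Lambda^{q+2}\lesssim B^{q+2}+\sqrt{m\kappa}$, our choices ensure $\|E_1\|_t\le\varepsilon/2$.

For $E_2$, note that $Z\le\kappa^{-\gamma}$, because $h^{sq}\le\varepsilon^t$. There are two cases.

- If $m\le\kappa^{-2\gamma}$, then $\Lambda\lesssim B$ and $Z/m\le1/(A_2B^{k_0})$.
- Otherwise $\Lambda\lesssim\log m$ and $Z/m\le m^{-1/2}$.

In both cases a large $A_2$ gives $b\|E_2\|_1\le\varepsilon^t/2$.

The greedy policy on $\mathcal A_C$ has regret at most $\|E_1+E_2\|_1\le\varepsilon$. For estimation, clip $\hat f_1$ to $[-b,b]$. Then $\|\hat f_1-f_1\|_2^2\le2\|E_1\|_2^2+4b\|E_2\|_1\le4\varepsilon^2$, so $\hat f_1/2$ has error at most $\varepsilon$. The total failure probability is at most $3/20$. □

### A.5 Proof of Lemma 12

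Let $K=\lfloor C/2\rfloor\ge2$. Fix a smooth function $\eta$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on a cube of volume $1/2$, which we call its plateau. For small $\varepsilon$, choose a grid of mesh $h$ such that
$$\theta:=h^s/|\eta|_{s,q}\in[40\varepsilon,\,40\cdot2^s\varepsilon],\qquad\theta\le1.$$
Let $\eta_Q$ be the rescaled copy of $\eta$ on $Q$. Draw independent uniform indices $j_Q\in\{1,\dots,K\}$, and set
$$f_j=b-1+\theta\sum_Q\mathbf 1\{j_Q=j\}\,\eta_Q.$$
Then $\sum_j|f_j|_{s,q}^q=1$ and $f_j\in[b-1,b]$.

Fix $Q$ and all the other indices. Let $\mathbb P_j$ be the data law when $j_Q=j$, and let $\mathbb P_0$ be the law with no bump in $Q$. Since $\sigma'\le e\kappa$ on $[b-1,b]$, Taylor's theorem gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{Nh^d}K\cdot\frac{e\kappa\theta^2}2.$$
Let $X$ be an independent uniform point of the plateau in $Q$. Under $\mathbb P_0$, the probability that $\hat\pi(X)=j$, averaged over $j$, is at most $1/K$. If the corresponding average under $\mathbb P_j$ exceeds $0.6$, data processing gives
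$$\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\mathrm{KL}\big(\mathrm{Ber}(0.6)\,\|\,\mathrm{Ber}(1/K)\big)\gtrsim\log K.$$
This is impossible when $N\le cK\log K/(\kappa h^d\theta^2)$, a quantity of order $N_1$.

For such $N$, the fraction $Y\in[0,1]$ of the total plateau volume on which $\hat\pi\ne j_Q$ has mean at least $0.4$. Hence $\mathbb P[Y>0.1]\ge1/3$. On that event $\mathrm{Reg}(\hat\pi)\ge Y\theta/4>\varepsilon$.

For estimation, use the function $f_1$ from the construction with $K=2$ on the design $\mu_1$. This doubles the KL bound. At $x\in Q$, guess $j_Q=1$ if $2\hat r(x)>b-1+\theta/2$, and $j_Q=2$ otherwise. The same argument gives $\mathbb P[Y>0.1]\ge1/3$. On that event the squared error is at least $(Y/2)(\theta/4)^2>\varepsilon^2$. □

### A.6 Proof of Lemma 13

**A bump with controlled relative derivatives.** On $(-1,1)^d$ put $V(x)=\sum_ix_i^2/(1-x_i^2)$ and $\phi=e^{-V}$, and extend $\phi$ by zero. Differentiation gives $|\partial^\alpha\phi|\lesssim(1+V)^{2|\alpha|}e^{-V}$ for $|\alpha|\le s$. Considering $V\le2b$ and $V>2b$ separately,
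$$|\partial^\alpha\phi|\lesssim b^{2|\alpha|}(\phi+e^{-b}).\tag{10}$$
Let $\psi=\phi/\sum_{z\in\mathbb Z^d}\phi(\cdot-z)$. The denominator is smooth, periodic and positive. So $\psi$ also satisfies (10), and its integer translates sum to $1$.

**The priors.** Let $Q_0$ be the cube of volume $v$ centred at the centre $x_0$ of $[0,1]^d$. Put $\chi(x)=\phi(c_0v^{-1/d}(x-x_0))$, where the constant $c_0\le1$ is small enough that $\chi\ge1/2$ on $Q_0$. Set
$$L=\lceil A_3B\rceil,\qquad h=A_4B^2(B^2\kappa v)^{1/(sq)},\qquad p_0=\sigma(-b)\asymp\kappa.$$
We choose $A_3$, then $A_4\ge1$, then $B_0$. Since $sq<d$, a large $B_0$ ensures $h\le v^{1/d}$.

Write $\psi_z(x)=\psi(x/h-z)$. Let $I$ be the set of $z$ for which the supports of $\psi_z$ and $\chi$ meet. Then
$$\#I\lesssim vh^{-d}\le(\kappa v)^{-\gamma}\le\kappa^{-\gamma(1+\gamma)}.$$
We can therefore fix $A_3$, independently of $A_4$, so that $2^{-L}\#I\le0.1$.

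Take $\nu_0,\nu_1$ from Lemma 8 with $u=p_0$. Under prior $i\in\{0,1\}$, draw $U_z\sim\nu_i$ independently and set
$$p=p_0+\chi\sum_{z\in I}U_z\psi_z,\qquad f=\log\frac{1-p}p.$$
Since $p_0\le p\le p_0+1/4<1/2$, the function $f$ is smooth with values in $[0,b]$.

**Separation.** Let $\Sigma$ be the union of the closed supports of those $\psi_z$ with $U_z\ne ip_0$. By Lemma 8,
$$\mathbb E|\Sigma|\le\#I\cdot(2h)^d\cdot4L^2p_0\lesssim B^2\kappa v.$$
So with probability at least $0.9$ we have $|\Sigma|\le AB^2\kappa v$, where $A$ does not depend on $A_4$. We work on this event. For large $B_0$ it implies $|\Sigma|\le v/10$.

Outside $\Sigma$, the partition of unity gives $p=p_0(1+i\chi)$. Hence on $Q_0\setminus\Sigma$ we have $f=b$ if $i=0$, and $f\le b-\log(3/2)<b-0.4$ if $i=1$.

**The Sobolev budget.** Outside $\Sigma$,
$$f=-\log p_0-\log(1+i\chi)+\log\big(1-p_0(1+i\chi)\big).$$
Its derivatives of order $s$ are $O(v^{-s/d})$, uniformly in $B$, and vanish outside a set of volume $O(v)$. They contribute $O(v^{1-1/\gamma})$ to $|f|_{s,q}^q$. This is at most $1/2$ for small $v_0$.

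Each point lies in at most $3^d$ of the supports. By (10), Leibniz's rule and $h\le v^{1/d}$, for $1\le|\alpha|\le s$,
$$|\partial^\alpha p(x)|\lesssim\Big(\frac{b^2}h\Big)^{|\alpha|}\sum_{z\in I:\,x\in\operatorname{supp}\psi_z}U_z(\chi+e^{-b})(\psi_z+e^{-b})\lesssim\Big(\frac{b^2}h\Big)^{|\alpha|}p(x).$$
A derivative of $\log p$ of order $s$ is a fixed linear combination of products of ratios $\partial^\alpha p/p$ whose orders sum to $s$. The same holds for $\log(1-p)$, with denominator $1-p\ge p$. Thus all derivatives of $f$ of order $s$ are $O((B^2/h)^s)$.

The set $\Sigma$ therefore contributes at most $A\,B^2\kappa v\,(B^2/h)^{sq}=A\,A_4^{-sq}$ to $|f|_{s,q}^q$. This is at most $1/2$ for large $A_4$, which proves items 1 and 2.

**Indistinguishability.** Suppose
$$N\le\frac{KL}{6(2h)^d}\asymp KB^{1-2d-2\gamma}(\kappa v)^{-\gamma}.$$
For $z\in I$, the number of samples with $a_1=\pm1$ and $x\in\operatorname{supp}\psi_z$ is binomial with mean at most $L/6$. It exceeds $L$ with probability at most $(e/6)^L\le2^{-L}$. So with probability at least $0.9$, none of these counts exceeds $L$. This event depends only on the contexts and pairs, whose law is the same under both priors.

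Condition on contexts and pairs in this event. The probability of any label vector is a product of factors $p(x_n)$, $1-p(x_n)$ and constants. It is therefore a polynomial of degree at most $L$ in each $U_z$. The $U_z$ are independent and their first $L$ moments match, so this polynomial has the same expectation under both priors. The two laws of the data thus agree on an event of probability at least $0.9$, which proves item 3. □
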